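# A short proof of the instrumented difference-in-differences decomposition theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units adopt a binary instrument at different dates, the two-way fixed effects instrumental variable (TWFEIV) estimator averages the two-group/two-period Wald-DID estimators available in the panel (Miyaji, 2024). This paper gives a short, self-contained proof of that theorem. We apply one fact about numbers that sum to zero, first across periods and then across units. The two applications produce the two differences in a difference-in-differences. Only the comparisons named in the theorem arise, each with the correct sign, and their first stage weights are counts of terms. Miyaji's formula for the TWFEIV estimand follows from the same identity.

## 1 Introduction

An instrumented difference-in-differences (DID-IV) design uses a policy change that reaches only some units as an instrument for a treatment. With two groups and two periods, one divides the DID of the outcome by the DID of the treatment. This ratio is the Wald-DID estimator (de Chaisemartin and D'Haultfœuille, 2018).

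Policies often reach different units at different dates, however. The usual estimator then comes from the TWFEIV regression

$$
Y_{i,t}=\phi_i+\lambda_t+\beta_{IV}D_{i,t}+v_{i,t},\tag{1}
$$

where the policy indicator $Z_{i,t}$ instruments for the treatment $D_{i,t}$. The main theorem of Miyaji (2024) writes this estimator as a weighted average of Wald-DID estimators of three types, with explicit weights.

In this paper, we prove the theorem by a shorter route. Once unit and time means are removed from the outcome, the numerator of the estimator is proportional to the total outcome over exposed observations. When numbers sum to zero, their total over a subset is proportional to the sum of all differences between a member and a non-member. Within a unit, this fact turns the total over exposed periods into a sum of *after minus before* changes. Within a pair of periods, it turns the changes of the units that switch into a sum of *switcher minus stayer* comparisons. These are exactly the comparisons in the theorem. The denominator is the same expression with the treatment in place of the outcome.

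After a review of earlier proofs, Section 2 states the decomposition and Section 3 derives its causal interpretation. Section 4 concludes. The proofs are in the appendices, and Appendix A alone establishes the main theorem.

### 1.1 Related literature

Both theorems below are due to Miyaji (2024), who builds on the least squares decomposition of Goodman-Bacon (2021). Our contribution is the proof, which relates to three earlier arguments.

The first is Miyaji's own. It collapses the data to cohort means and invokes Lemma 1 of Goodman-Bacon (2021) to expand a covariance over pairs of cohorts. It then evaluates the demeaned instrument on each time window, treating pairs with a never exposed cohort separately. Finally, it splits the coefficient of the middle window so that the terms can be reassembled into two DIDs.

The second, and the shortest we know of, is the derivation of Goodman-Bacon's theorem in Ishimaru (2026, Appendix D). It uses the U-statistic formula for a covariance in both dimensions of the panel and then aggregates by adoption date. In our setting, this route starts from

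$$
NT\sum_{i,t}\tilde Z_{i,t}Y_{i,t}=\sum_{i<j}\sum_{s<t}(Z_{i,t}-Z_{i,s}-Z_{j,t}+Z_{j,s})(Y_{i,t}-Y_{i,s}-Y_{j,t}+Y_{j,s}),
$$

where $\tilde Z$ is the double-demeaned instrument. The formula holds for any regressor, and so it contains every comparison in the panel. To reach the theorem, one must still evaluate the first factor. Two adoption dates cut time into three windows, and $s<t$ can fall in them in six ways. Four of these contribute nothing, and the other two enter with opposite signs.

The third is the treatment of triple differences in Strezhnev (2023). His Lemma 3.1 moves the demeaning from the regressor to the outcome, and our proof opens with the same step. He then expands into all comparisons that involve a treated observation and enumerates the treatment patterns of the remaining observations.

Our proof uses no expansion into products of differences, no values of the demeaned or differenced instrument, and no enumeration of exposure patterns. The instrument serves only to specify the subsets to which Lemma 1 is applied. No term is generated and later discarded, and one calculation covers all three types of design.

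The lemma itself is a form of the textbook fact that a covariance with a dummy is proportional to a difference in means. The reading of the final comparisons as switchers against stayers is also known (de Chaisemartin and D'Haultfœuille, 2023; Fabre, 2025). Liu and Vazquez-Bare (2026, Proposition 1) split time at each cohort's own adoption date, as our first application of the lemma does, but they retain comparison cohorts that also switch. We have not seen the theorem obtained by applying the lemma twice.

## 2 The DID-IV decomposition

### 2.1 Set up

We observe a balanced panel of units $i=1,\dots,N$ in periods $t=1,\dots,T$. In this section, $Y_{i,t}$ and $D_{i,t}$ are arbitrary real numbers.

**Assumption 1 (Staggered instrument).** Each unit has an adoption date $E_i\in\{1,\dots,T,\infty\}$ such that $Z_{i,t}=\mathbf 1\{t\ge E_i\}$.

Cohort $a$ consists of the units with $E_i=a$, and $U=\infty$ labels the never exposed cohort, if there is one. Let $n_a$ be the sample share of cohort $a$, let $n_{ab}=n_a/(n_a+n_b)$, and let $\bar Z_a$ be the fraction of periods in which cohort $a$ is exposed. The time windows are the following subsets of $\{1,\dots,T\}$:

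$$
PRE(k)=\{t<k\},\qquad MID(k,l)=\{k\le t<l\},\qquad POST(l)=\{t\ge l\}.
$$

For any array $R=(R_{i,t})$, write $\bar R_a^{W}$ for its mean over the units of cohort $a$ and the periods of window $W$. Its double-demeaned version is

$$
\tilde R_{i,t}=R_{i,t}-\frac1T\sum_sR_{i,s}-\frac1N\sum_jR_{j,t}+\frac1{NT}\sum_{j,s}R_{j,s}.
$$

Thus $\tilde R$ sums to zero within each unit and within each period, and it differs from $R$ only by unit and time effects.

### 2.2 Decomposing the estimator

The IV residual from (1) is orthogonal to $Z$ and to the unit and time dummies, and hence to $\tilde Z$. Because $\tilde Z$ is also orthogonal to the dummies, the TWFEIV estimator is

$$
\hat\beta_{IV}=\frac{\hat C^{Y,Z}}{\hat C^{D,Z}},\qquad\text{where}\quad \hat C^{R,Z}\equiv\frac1{NT}\sum_{i,t}\tilde Z_{i,t}R_{i,t}.\tag{2}
$$

We index each $2\times2$ design by an ordered pair $(a,b)$ of distinct cohorts with $2\le a\le T$. Cohort $a$ becomes exposed between a "before" window $B_{ab}$ and an "after" window $A_{ab}$, and cohort $b$ is the control. With $k<l$ denoting exposed cohorts, Miyaji's three types are:

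| Design | $(a,b)$ | $B_{ab}$ | $A_{ab}$ |
|---|---|---|---|
| Unexposed/Exposed | $(k,U)$ | $PRE(k)$ | $POST(k)$ |
| Exposed/Not Yet Exposed | $(k,l)$ | $PRE(k)$ | $MID(k,l)$ |
| Exposed/Exposed Shift | $(l,k)$ | $MID(k,l)$ | $POST(l)$ |

All sums over $(a,b)$ run over these designs. Pairs with $a=1$ are omitted because they have no "before" window and have weight zero in Miyaji's formulas. Cohort $1$ still serves as a control.

The DID and the Wald-DID estimator of a design are

$$
DID_{ab}(R)=\big(\bar R_a^{A_{ab}}-\bar R_a^{B_{ab}}\big)-\big(\bar R_b^{A_{ab}}-\bar R_b^{B_{ab}}\big),\qquad
\hat\beta^{2\times2}_{IV,ab}=\frac{DID_{ab}(Y)}{DID_{ab}(D)}.
$$

Miyaji's first stage weights multiply the squared sample share of a design by the variance of the double-demeaned instrument within it:

$$
\begin{aligned}
\hat w_{kU}&=(n_k+n_U)^2\,n_{kU}(1-n_{kU})\,\bar Z_k(1-\bar Z_k),\\
\hat w_{kl}&=\big((n_k+n_l)(1-\bar Z_l)\big)^2\,n_{kl}(1-n_{kl})\,\frac{\bar Z_k-\bar Z_l}{1-\bar Z_l}\cdot\frac{1-\bar Z_k}{1-\bar Z_l},\\
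\hat w_{lk}&=\big((n_k+n_l)\bar Z_k\big)^2\,n_{kl}(1-n_{kl})\,\frac{\bar Z_l}{\bar Z_k}\cdot\frac{\bar Z_k-\bar Z_l}{\bar Z_k}.
\end{aligned}
$$

The last two are written $\hat w^k_{kl}$ and $\hat w^l_{kl}$ in that paper. In each line, the leading square cancels all the denominators. The windows $PRE(k)$, $MID(k,l)$ and $POST(l)$ cover fractions $1-\bar Z_k$, $\bar Z_k-\bar Z_l$ and $\bar Z_l$ of the periods. All three lines therefore say

$$
\hat w_{ab}=n_an_b\,\frac{|B_{ab}|}{T}\,\frac{|A_{ab}|}{T}.\tag{3}
$$

In words, $(NT)^2\hat w_{ab}$ counts the ways to pick one unit from each cohort and one period from each window.

**Theorem 1 (DID-IV decomposition; Miyaji, 2024, Theorem 1).** *Under Assumption 1, every array $R$ satisfies*

$$
\hat C^{R,Z}=\sum_{(a,b)}\hat w_{ab}\,DID_{ab}(R).\tag{4}
$$

*Consequently, whenever the TWFEIV and Wald-DID estimators are defined,*

$$
\hat\beta_{IV}=\sum_{(a,b)}\hat w_{IV,ab}\,\hat\beta^{2\times2}_{IV,ab},\qquad
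\hat w_{IV,ab}\equiv\frac{\hat w_{ab}\,DID_{ab}(D)}{\hat C^{D,Z}},\qquad
\sum_{(a,b)}\hat w_{IV,ab}=1.\tag{5}
$$

*Proof.* Given in Appendix A.

Theorem 1 allows any set of adoption dates, with or without never exposed and always exposed units. If some $DID_{ab}(D)$ is zero, that Wald-DID estimator does not exist. By (4), the decomposition remains valid when its term is read as $\hat w_{ab}DID_{ab}(Y)/\hat C^{D,Z}$.

As an illustration, take Miyaji's numerical example, which has three cohorts of equal size, $T=100$, $k=34$ and $l=80$.

| $(a,b)$ | Period pairs | $DID_{ab}(D)$ | $\hat w_{IV,ab}$ | Wald-DID |
|---|---|---|---|---|
| $(k,U)$ | $33\times67$ | 0.15 | 0.40 | 60 |
| $(l,U)$ | $79\times21$ | 0.10 | 0.20 | 100 |
| $(k,l)$ | $33\times46$ | 0.15 | 0.28 | 60 |
| $(l,k)$ | $46\times21$ | 0.10 | 0.12 | 100 |

Each weight is proportional to the product of the two entries to its left, and $\hat\beta_{IV}\approx72.8$. The May 2024 version of that paper interchanges the first two weights with the last two, which does not affect the estimate.

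## 3 Causal interpretation of the estimand

Identity (4) also gives the probability limit of the estimator. Suppose now that units are i.i.d., that $T$ is fixed, and that the treatment is binary. Let $D^e_{i,t}$ be the potential treatment under adoption date $e$, so that $D_{i,t}=D^{E_i}_{i,t}$. We consider the cohorts with $p_e\equiv\Pr(E_i=e)>0$ and impose Miyaji's identifying conditions.

**Assumption 2 (Staggered DID-IV design).**

1. *No carryover and exclusion:* $Y_{i,t}=Y_{i,t}(D_{i,t})$ for integrable potential outcomes $Y_{i,t}(0)$ and $Y_{i,t}(1)$.
2. *Monotonicity:* $D^e_{i,t}\ge D^\infty_{i,t}$ almost surely for $t\ge e$.
3. *No anticipation:* $D^e_{i,t}=D^\infty_{i,t}$ almost surely for $t<e$.
4. *Parallel trends:* between any two periods, the expected change in $D^\infty_{i,t}$ is the same in all cohorts, and so is the expected change in $Y_{i,t}(D^\infty_{i,t})$.

For a calendar period $t\ge e$, the share of compliers in cohort $e$ and their average treatment effect are

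$$
\begin{aligned}
CAET_{e,t}&=\Pr(D^e_{i,t}>D^\infty_{i,t}\mid E_i=e),\\
CLATT_{e,t}&=E[Y_{i,t}(1)-Y_{i,t}(0)\mid E_i=e,\ D^e_{i,t}>D^\infty_{i,t}].
\end{aligned}
$$

Let $CAET_e(W)$ and $CLATT_e(W)$ be the averages over $t\in W$ of $CAET_{e,t}$ and of $CAET_{e,t}\,CLATT_{e,t}$, respectively. The complier-weighted effect is $CLATT^{CM}_e(W)=CLATT_e(W)/CAET_e(W)$. Effects for complier groups of probability zero are set to zero. Finally, let $w_{ab}$ be (3) with $p_ap_b$ in place of $n_an_b$.

**Theorem 2 (Miyaji, 2024, Theorem 2).** *Under Assumptions 1 and 2, $\hat C^{D,Z}$ has a probability limit $C^{D,Z}$ as $N\to\infty$. If $C^{D,Z}\neq0$, then $\hat\beta_{IV}\xrightarrow{p}WCLATT-\Delta CLATT$, where*

$$
\begin{aligned}
WCLATT&=\sum_{(a,b):\,a<b}w_{IV,ab}\,CLATT^{CM}_a(A_{ab})+\sum_{(a,b):\,a>b}\sigma_{ab}\,CLATT_a(A_{ab}),\\
\Delta CLATT&=\sum_{(a,b):\,a>b}\sigma_{ab}\,\big[CLATT_b(A_{ab})-CLATT_b(B_{ab})\big],
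\end{aligned}
$$

*with $\sigma_{ab}=w_{ab}/C^{D,Z}$ and $w_{IV,ab}=\sigma_{ab}\,CAET_a(A_{ab})$.*

*Proof.* Given in Appendix B.

The term $\Delta CLATT$ comes from the designs whose control cohort is already exposed. It vanishes if the average effect of the instrument on each cohort's outcome is constant after adoption.

## 4 Conclusion

The DID-IV decomposition follows from two uses of one zero-sum identity. The first compares the exposed and unexposed periods of a unit. The second compares the units that switch between two periods with the units that do not. The three types of design record whether the control adopts never, later or earlier, and the first stage weights record how many comparisons each design contains.

## Appendix A. Proof of the theorem in Section 2

**Lemma 1.** *If $x_1+\dots+x_m=0$, then every $S\subseteq\{1,\dots,m\}$ satisfies*

$$
m\sum_{p\in S}x_p=\sum_{p\in S}\sum_{q\notin S}(x_p-x_q).
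$$

*Proof.* Sum $mx_p=\sum_{q=1}^m(x_p-x_q)$ over $p\in S$. The terms with $q\in S$ cancel on exchanging $p$ and $q$. ∎

### A.1 Proof of Theorem 1

Neither side of (4) changes when unit or time effects are added to $R$. Replacing $R$ by $\tilde R$, we may thus assume that $R$ sums to zero within each unit and within each period. Then $R$ is orthogonal to $\tilde Z-Z$, so $\sum_{i,t}\tilde Z_{i,t}R_{i,t}=\sum_{i,t}Z_{i,t}R_{i,t}$. Hence

$$
\begin{aligned}
(NT)^2\,\hat C^{R,Z}
&=NT\sum_i\ \sum_{t\ge E_i}R_{i,t}\\
&=N\sum_{s<t}\ \sum_{i:\,E_i\in(s,t]}(R_{i,t}-R_{i,s})\\
&=\sum_{s<t}\ \sum_{i:\,E_i\in(s,t]}\ \sum_{j:\,E_j\notin(s,t]}\big[(R_{i,t}-R_{i,s})-(R_{j,t}-R_{j,s})\big].
\end{aligned}
$$

The second line is Lemma 1 applied, for each $i$, to the $T$ numbers $R_{i,t}$. The third line is Lemma 1 applied, for each $s<t$, to the $N$ numbers $R_{i,t}-R_{i,s}$.

Collect the terms with $E_i=a$ and $E_j=b$. The conditions $a\in(s,t]$ and $b\notin(s,t]$ say that $s<a\le t<b$ or $b\le s<a\le t$. That is, $(a,b)$ is a design and $(s,t)\in B_{ab}\times A_{ab}$. These terms have mean $DID_{ab}(R)$ by definition, and by (3) there are $(NT)^2\hat w_{ab}$ of them. This proves (4).

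Now divide (4) by $\hat C^{D,Z}$. Taking $R=D$ shows that the weights $\hat w_{IV,ab}$ sum to one. Taking $R=Y$ and writing $DID_{ab}(Y)=DID_{ab}(D)\,\hat\beta^{2\times2}_{IV,ab}$ gives the decomposition in (5). ∎

## Appendix B. Proof of the theorem in Section 3

Write $Y^\infty_{i,t}=Y_{i,t}(D^\infty_{i,t})$. For $R\in\{D,Y\}$, let $\tau^R_{e,t}=E[R_{i,t}-R^\infty_{i,t}\mid E_i=e]$, and let $\tau^R_e(W)$ be its average over $t\in W$. By part 1 of Assumption 2,

$$
Y_{i,t}-Y^\infty_{i,t}=(D_{i,t}-D^\infty_{i,t})\big(Y_{i,t}(1)-Y_{i,t}(0)\big).
$$

By parts 2 and 3, the factor $D_{i,t}-D^\infty_{i,t}$ is zero before adoption and is the complier indicator from adoption onward. Therefore $\tau^R_{e,t}=0$ for $t<e$. For $W\subseteq POST(e)$, we have $\tau^D_e(W)=CAET_e(W)$ and $\tau^Y_e(W)=CLATT_e(W)$.

By the law of large numbers, each cohort-period mean of $R$ converges in probability to $E[R^\infty_{i,t}\mid E_i=e]+\tau^R_{e,t}$. By part 4, the first summand drops out of every DID. Since $B_{ab}$ precedes date $a$,

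$$
DID_{ab}(R)\xrightarrow{p}\tau^R_a(A_{ab})-\big[\tau^R_b(A_{ab})-\tau^R_b(B_{ab})\big].
$$

The bracket is zero when $a<b$, because both windows then precede date $b$. Also, $\hat w_{ab}\xrightarrow{p}w_{ab}$.

Identity (4) with $R=D$ now shows that the limit $C^{D,Z}$ exists. If it is nonzero, (2) and (4) with $R=Y$ give

$$
\hat\beta_{IV}\xrightarrow{p}\sum_{(a,b)}\sigma_{ab}\,CLATT_a(A_{ab})-\Delta CLATT.
$$

For $a<b$, the definitions give $\sigma_{ab}\,CLATT_a(A_{ab})=w_{IV,ab}\,CLATT^{CM}_a(A_{ab})$. The sum in the last display is therefore $WCLATT$. ∎
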